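\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Bayes Complexity of Shallow Networks vs Affine Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G{\l}uch and Urbanke related the sharp Bayes complexity of a shallow ReLU network to the variation of the target, for targets with one change of slope and up to a factor of six. We determine how far this relation can be improved. For $k$ hidden nodes, in their scaling, we show the following. (i) For every square integrable target the complexity is $kV-\frac32k^{1/3}\A+o(k^{1/3})$, where $V$ is the variation and $\A=\int|f''|^{1/3}$ the \emph{affine length} of the approximation $f$ of least variation. The underlying lower bound has no error term and holds for all widths and prior variances. (ii) For one change of slope the leading constant is explicit and the second term has order exactly $k^{1/5}$. (iii) For smooth targets the variation gives the leading term down to accuracy $(\log k/k)^2$ and no further. At that point $\int|g''|^{2/5}$ takes over, with an explicit constant. Already for a parabola the correction to $kV$ changes sign, at accuracy $k^{-5/12}$.
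\end{abstract}

\section{Introduction}\label{sec:intro}

Which functions does a neural network consider simple? \citet{GU} measure this by the prior probability that the network approximates the function, and they show that this probability controls a PAC-Bayes bound. For one hidden layer they connect it to two familiar quantities, the number of changes of slope and the variation of the derivative. We compute the probability asymptotically. Our main observation is that the variation is only its first term. The second term counts the ways in which a given amount of bending can be shared among the nodes, and it turns out to be a classical invariant of plane curves.

We use their model. The input is uniform on $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. The network is
\[
f_\theta(x)=b+\sum_{i=1}^k v_i[x-t_i]_+,\qquad v_i=w_i^{(1)}w_i^{(2)}.
\]
Under the prior all parameters are independent, the weights are $\mathcal N(0,\sigma_w^2)$, the knots $t_i$ are uniform on $[0,M]$ with $M\ge1$, and $b\sim\mathcal N(0,\sigma_b^2)$. A node is \emph{active} if $t_i\le1$. The number $m(\theta)$ of active nodes is almost surely the number of changes of slope of $f_\theta$. By the \emph{standard scaling} we mean the choice for which they evaluate their bound,
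\[
M=k,\qquad \sigma_w^2=1/k,\qquad \sigma_b^2=1.
\]
Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $k$.

\subsection{Sharp Complexity}

The \emph{sharp complexity} of a target $g$ is
\[
\chi^\#(g,\e^2)=-\log\prob\{\|f_\theta-g\|\le\e\}.
\]
For $N$ samples, $\e^2$ at most the noise variance, and a suitably tempered posterior, \citet{GU} bound the expected excess risk by $\e^2+C\sqrt{\chi^\#(g,\e^2)/N}$. For $g_1(x)=b_0+a[x-t]_+$, and under several restrictions on the parameters, their Section~4.1.2 gives
\begin{equation}\label{eq:GU}
\frac{|a|}{3\sigma_w^2}\le\chi^\#(g_1,\e^2)\le2\left(\frac{|a|}{\sigma_w^2}+\frac{|b_0|}{\sigma_b^2}\right)+11-3\log\e .
\end{equation}
This is the closest earlier result.

Several other lines of work estimate such probabilities. Proofs of posterior contraction need only an upper bound on the complexity, up to constant or logarithmic factors. See \citet{ACE} and \citet{NWA} for recent results on other shallow priors. \citet{NW} bound the coefficient of $\log(1/\e)$ from above for a fixed deep network. Large deviation principles for wide Gaussian networks \citep{MPT,PTZ} give the leading exponential rate on a finite set of inputs. We are not aware of an earlier two-term expansion. The variation itself was identified as the weight cost of a function by \citet{SESS}.

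\subsection{Affine Length}

The affine length of the graph of $f$ is $\int|f''|^{1/3}$. It is invariant under area-preserving affine maps of the plane, and it vanishes on polygons. It entered probability through the limit shape of convex lattice polygons \citep{Vershik,Sinai,Barany}, whose large deviations it governs \citep{VZ}.

Our ensemble is a different one. There is no lattice and no convexity, and the affine length appears only behind a much larger leading term. We do borrow Sinai's idea of comparing with an independent ensemble that has the desired shape on average. We also use the description of affine length as an infimum, which goes back to \citet{Lutwak}, and the minimax form of Chernoff's bound \citep[Chapter~4]{DZ}.

\section{Sharp Complexity and Affine Length}

\paragraph{Contribution.} We prove a lower bound on the sharp complexity of an arbitrary target and show that in the standard scaling both of its terms are exact. We then settle the order of the remainder for the targets in \eqref{eq:GU}, and we locate the accuracies at which each term stops being correct.

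For a finite signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, let $\|\nu\|_1$ be the mass of $|\nu|$ and put $T\nu(x)=\int[x-t]_+\,d\nu(t)$.

\begin{definition}[Variation and affine length]
If $f$ has the form $f(0)+T\nu$, let $\nu_f$ be the unique such $\nu$ without an atom at $1$, and let $f''$ be the density of its absolutely continuous part. Set
\[
V(f)=\|\nu_f\|_1,\qquad \A(f)=\int_0^1|f''(t)|^{1/3}\,dt .
\]
For all other $f$ set $V(f)=\infty$.
\end{definition}

As in \citet{GU}, the initial slope counts towards $V$. By Jensen's inequality $\A(f)\le V(f)^{1/3}$.

\begin{definition}[Approximation of least variation]
For $g\in L^2[0,1]$ and $0<\e<\|g-\int g\|$, let $g_\e$ be the minimizer of $V$ on the ball $\{f:\|f-g\|\le\e\}$, and put $V_\e=V(g_\e)$.
\end{definition}

Lemma~\ref{lem:dual} shows that $g_\e$ exists and is unique. We can now state the two main theorems. They are proved in Appendices~\ref{app:lower} and~\ref{app:proofs}.

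\begin{theorem}[Lower bound]\label{thm:lower}
For all $k\ge1$, $M\ge1$, $\sigma_w,\sigma_b,\e>0$ and $g\in L^2[0,1]$,
\[
\chi^\#(g,\e^2)\ \ge\ \inf_{\substack{\|f-g\|\le\e\\ V(f)<\infty}}\left[\frac{V(f)}{\sigma_w^2}-\frac32\left(\frac{k}{M\sigma_w}\right)^{2/3}\A(f)\right].
\]
\end{theorem}

\begin{theorem}[Two-term expansion]\label{thm:main}
Fix $g\in L^2[0,1]$ and $0<\e<\|g-\int g\|$. In the standard scaling, as $k\to\infty$,
\begin{equation}\label{eq:main}
\chi^\#(g,\e^2)=kV_\e-\tfrac32k^{1/3}\A(g_\e)+o(k^{1/3}).
\end{equation}
Moreover, under the prior conditioned on $\|f_\theta-g\|\le\e$, the ratio $m(\theta)/k^{1/3}$ tends to $\A(g_\e)$ in probability.
\end{theorem}

\paragraph{Discussion of Assumptions.} The target need not be smooth or realizable. The condition on $\e$ only says that the ball contains no constant. From here on we use the standard scaling, except in the proof of Theorem~\ref{thm:lower}.

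\paragraph{The bound in terms of variation alone.} The function $x-\frac32x^{1/3}$ increases for $x\ge1$. Hence Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:simple}
\chi^\#(g,\e^2)\ge kV_\e-\tfrac32(kV_\e)^{1/3}\qquad\text{whenever }kV_\e\ge1 .
\end{equation}
Example~\ref{ex:parabola} shows that neither the exponent $\frac13$ nor the constant $\frac32$ can be lowered.

\paragraph{Main message.} To first order the sharp complexity is $k$ times the variation, for every target. Among targets with the same $V_\e$, the prior prefers curved ones to those with few changes of slope.

\section{Model}

We need one fact about the prior and one about the ball.

\subsection{The Changes of Slope}

\begin{fact}\label{fact:density}
For $|\phi|<1$ we have $\E e^{\phi v_i/\sigma_w^2}=(1-\phi^2)^{-1/2}$. For $\sigma_w^2=1/k$ the density of $v_i$ is $p(v)=\frac k\pi K_0(k|v|)$, where $K_0(z)=\int_0^\infty e^{-z\cosh s}ds$. Consequently
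\begin{equation}\label{eq:density}
p(v)\ge\frac{k\,e^{-k|v|}}{9\sqrt{1+k|v|}},\qquad
p(v)=(1+o(1))\sqrt{\frac{k}{2\pi|v|}}\,e^{-k|v|}\quad\text{as }k|v|\to\infty .
\end{equation}
\end{fact}

This is the classical law of a product of two Gaussians. For the inequality, restrict the integral to $s\le(1+z)^{-1/2}$, where $\cosh s\le1+s^2$.

\begin{note}
Fact~1 of \citet{GU} states a purely exponential density, because a Jacobian is missing from the integral there. The exponential rate is unaffected. The factor $|v|^{-1/2}$ matters for us, since it produces the exponent $\frac13$. None of our proofs uses \eqref{eq:GU}.
\end{note}

\subsection{The Approximation of Least Variation}

\begin{lemma}\label{lem:dual}
The minimizer $g_\e$ exists and is unique. It is characterized by the following conditions on $r=g-g_\e$: $\|r\|=\e$, $\int r=0$, and for some $\lambda>0$ the function $\phi(t)=\lambda\langle r,[\cdot-t]_+\rangle$ satisfies $|\phi|\le1$ and $\phi=\pm1$ on $\supp\nu_{g_\e}^\pm$. For every $f=f(0)+T\nu$,
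\begin{equation}\label{eq:identity}
\int\phi\,d\nu-V_\e=\frac\lambda2\left(\|f-g_\e\|^2+\e^2-\|f-g\|^2\right).
\end{equation}
\end{lemma}

Note that $\phi'(t)=\lambda\int_0^tr$ and $\phi(1)=0$. This makes the conditions easy to check.

\section{Why Affine Length Appears}

We begin with a rough count, which is not used in the proofs. Suppose the slope has to increase by $a$ on an interval of length $l$, and $j$ nodes share this task. By \eqref{eq:density} the probability is about
\[
\frac{l^j}{j!}\cdot\frac{(ka/2)^{j/2}}{\Gamma(j/2)}\,e^{-ka}.
\]
This is largest near $j=(kal^2)^{1/3}$, where its logarithm is about $-ka+\frac32j$. With $a=|f''|\,l$ we get $j=k^{1/3}|f''|^{1/3}l$, and summing over intervals suggests \eqref{eq:main}.

The difficulty is that $g_\e$ lies on the boundary of the ball. A network with $k^{1/3}$ knots approximates a curved function only to within order $k^{-2/3}$. Shrinking the ball by that much changes $kV_\e$ by order $k^{1/3}$, which is the term we want to compute. We therefore make the approximation error \emph{orthogonal} to $g-g_\e$.

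\begin{definition}[Rearrangement]
A rearrangement of $f$ is a function $\tilde f=f(0)+T(\omega_+-\omega_-)$, where $\omega_\pm$ is a nonnegative measure on $\supp\nu_f^\pm$ with the same mass as $\nu_f^\pm$.
\end{definition}

If $\phi=\pm1$ on $\supp\nu_f^\pm$, then \eqref{eq:identity} shows that every rearrangement of $f$ satisfies
\begin{equation}\label{eq:pythagoras}
\|\tilde f-g\|^2=\e^2+\|\tilde f-g_\e\|^2-\tfrac2\lambda\,(V(f)-V_\e).
\end{equation}
The approximation error now enters only through its square. The next lemma says that rearrangements carry the full probability predicted by the count. Put $W(f)=V(f)-\max_t|\nu_f(\{t\})|$.

\begin{lemma}\label{lem:mass}
Let $\delta\in(0,1)$ and $V_0>0$. There are $C$ and $k_0$, depending only on $\delta$ and $V_0$, such that the following holds for all $k\ge k_0$, all integers $1\le J\le k/12$, and all $f$ with $V(f),|f(0)|\le V_0$. With prior probability at least
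\[
\exp\left(-kV(f)+(1-\delta)\tfrac32k^{1/3}\A(f)-CJ\log k\right)
\]
there is a rearrangement $\tilde f$ of $f$ with $\|f_\theta-\tilde f\|_\infty\le k^{-5}$ and $\|\tilde f-f\|_\infty\le2W(f)/J^2$.
\end{lemma}

\subsection{A Curved Target}

\begin{example}[Parabola]\label{ex:parabola}
Let $g(x)=x^2/2$ and $h=(270\e^2)^{1/5}<1$. Write $u=[x-(1-h)]_+$ and put $r=u^2/2-hu/3$. Then $\int r=0$ and $\|r\|^2=h^5/270=\e^2$. The function $g-r$ equals $g$ up to $1-h$, changes slope there by $h/3$, and is affine afterwards. With $\lambda=72/h^4$ we get $\phi=1-4(u/h)^3+3(u/h)^4\in[0,1]$. So $g_\e=g-r$ by Lemma~\ref{lem:dual}, and
\[
\chi^\#(g,\e^2)=k\left(1-\tfrac23h\right)-\tfrac32k^{1/3}(1-h)+o(k^{1/3}).
\]
Since $h$ can be arbitrarily small, \eqref{eq:simple} is sharp.
\end{example}

\subsection{One Change of Slope}

For the targets in \eqref{eq:GU} the affine length of $g_\e$ vanishes. A smaller polynomial correction remains, because the network can bend slightly along the flat part at almost no cost.

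\begin{theorem}\label{thm:kink}
Fix $g_1(x)=b_0+a[x-t]_+$ with $a\ne0$ and $0<t<1$. Fix $\e>0$ such that $\kappa:=\sqrt3\,\e/(|a|(1-t)^{3/2})<t$. Then $V_\e=|a|(1-\kappa)^2$, and for all large $k$,
\[
k|a|(1-\kappa)^2-Ck^{1/5}\ \le\ \chi^\#(g_1,\e^2)\ \le\ k|a|(1-\kappa)^2-ck^{1/5}.
\]
\end{theorem}

Thus the constants $\frac13$ and $2$ in \eqref{eq:GU} both become $(1-\kappa)^2$.

\begin{example}[Equal variation]
Take $\e$ small and $t=\frac12$, and choose $a>0$ with $a(1-\kappa)^2=1-\frac23h$ and $\kappa<\frac12$. Then $g_1$ and the parabola have the same $V_\e$. The first needs a single node, while no finite network represents the second. Nevertheless the ball around the parabola is more probable, by the factor $\exp\big((\frac32(1-h)+o(1))k^{1/3}\big)$. In particular, no function of $k$, $\e$ and $V_\e$ gives the sharp complexity to within $o(k^{1/3})$.
\end{example}

\paragraph{Generalization bound.} By Theorem~\ref{thm:main}, the complexity term in the bound of \citet{GU} is $(1+o(1))C\sqrt{kV_\e/N}$. For every fixed target and $\e$ as in that theorem, it is small exactly when $N\gg k$. No better estimate of the complexity can remove this dependence on the width.

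\section{Why Variation Fails at High Accuracy}

So far $\e$ was fixed. If $\e\to0$ as $k$ grows, the network is eventually forced to use more nodes than it would prefer.

\subsection{The Leading Term}

\begin{theorem}\label{thm:small}
Let $g\in C^2[0,1]$ not be affine, and let $\e=\e_k$ satisfy $\e\to0$ and $k^2\e\to\infty$. Then
\[
\chi^\#(g,\e^2)=(1+o(1))\big(kV(g)+m_\e\log k\big),\qquad
m_\e=\frac{1}{720^{1/4}\sqrt\e}\left(\int_0^1|g''|^{2/5}\right)^{5/4}.
\]
In particular, $\chi^\#(g,\e^2)\sim kV(g)$ if and only if $\e\,(k/\log k)^2\to\infty$.
\end{theorem}

The quantity $m_\e$ is the known asymptotic number of free knots needed for accuracy $\e$ \citep{McClure,BS}. The theorem says that each of them costs $\log k$, on top of the price of the variation.

\subsection{The Second Term}

The affine length gives way much earlier than the variation.

\begin{theorem}\label{thm:phases}
Let $g(x)=x^2/2$ and $\e=k^{-\alpha}$ with $\alpha$ fixed. As $k\to\infty$,
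\[
\chi^\#(g,\e^2)-kV_\e=
\begin{cases}
-(\frac32+o(1))\,k^{1/3}, & 0<\alpha<\frac5{12},\\[2pt]
+\Theta\big(k^{(5+8\alpha)/25}\log^{4/5}k\big), & \frac5{12}<\alpha<\frac{10}9,\\[2pt]
+\Theta\big(k^{\alpha/2}\log k\big), & \frac{10}9<\alpha<2,\\[2pt]
+\infty, & \alpha>2.
\end{cases}
\]
\end{theorem}

\subsection{Summary}

Three integrals of the second derivative govern the sharp complexity. The exponent $1$ prices the weights, the exponent $\frac13$ counts the ways of sharing them among nodes, and the exponent $\frac25$ counts the nodes that accuracy demands. These results concern the complexity, and hence the generalization bound, and we make no claim about the true risk. The exponent $\frac13$ depends on the prior through \eqref{eq:density}. We have not treated other priors, inputs of higher dimension, or the boundary values of $\alpha$.

\begin{thebibliography}{99}

\bibitem[Agapiou et~al.(2026)]{ACE}
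S.~Agapiou, I.~Castillo, and P.~Egels. Leveraging tails for adaptation. arXiv:2606.20480, 2026.

\bibitem[B\'ar\'any(1995)]{Barany}
I.~B\'ar\'any. The limit shape of convex lattice polygons. \emph{Discrete Comput. Geom.}, 13, 1995.

\bibitem[Barrow and Smith(1978)]{BS}
D.~L. Barrow and P.~W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quart. Appl. Math.}, 36, 1978.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem[G{\l}uch and Urbanke(2023)]{GU}
G.~G{\l}uch and R.~Urbanke. Bayes complexity of learners vs overfitting. arXiv:2303.07874, 2023.

\bibitem[Last and Penrose(2017)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Luenberger(1969)]{Luenberger}
D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

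\bibitem[Lutwak(1991)]{Lutwak}
E.~Lutwak. Extended affine surface area. \emph{Adv. Math.}, 85, 1991.

\bibitem[Macci et~al.(2024)]{MPT}
C.~Macci, B.~Pacchiarotti, and G.~L. Torrisi. Large and moderate deviations for Gaussian neural networks. Preprint, 2024.

\bibitem[McClure(1975)]{McClure}
D.~E. McClure. Nonlinear segmented function approximation and analysis of line patterns. \emph{Quart. Appl. Math.}, 33, 1975.

\bibitem[Nagayasu and Watanabe(2023)]{NW}
S.~Nagayasu and S.~Watanabe. Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv:2303.15739, 2023.

\bibitem[Nguyen et~al.(2026)]{NWA}
H.~D. Nguyen, J.~Westerhout, and J.~Arbel. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.

\bibitem[Papagiannouli et~al.(2026)]{PTZ}
K.~Papagiannouli, D.~Trevisan, and G.~P. Zitto. Beyond NNGP: Large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925, 2026.

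\bibitem[Savarese et~al.(2019)]{SESS}
P.~Savarese, I.~Evron, D.~Soudry, and N.~Srebro. How do infinite width bounded norm networks look in function space? In \emph{COLT}, 2019.

\bibitem[Sinai(1994)]{Sinai}
Ya.~G. Sinai. Probabilistic approach to the analysis of statistics for convex polygonal lines. \emph{Funct. Anal. Appl.}, 28, 1994.

\bibitem[Sion(1958)]{Sion}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem[Vershik(1994)]{Vershik}
A.~M. Vershik. The limit shape of convex lattice polygons and related topics. \emph{Funct. Anal. Appl.}, 28, 1994.

\bibitem[Vershik and Zeitouni(1999)]{VZ}
A.~Vershik and O.~Zeitouni. Large deviations in the geometry of convex lattice polygons. \emph{Israel J. Math.}, 109, 1999.

\end{thebibliography}

\appendix

\section{Lower bound}\label{app:lower}

Write $\beta=1/\sigma_w^2$ and $\mu=k/M$. Let $\xi=\sum_{t_i\le1}v_i\delta_{t_i}$, so that $f_\theta=b+T\xi$, and let $\mathcal B$ be the event $\|f_\theta-g\|\le\e$. We use twice that $T$ maps bounded weak* convergent sequences to uniformly convergent ones. This holds because the functions $T\nu$ converge pointwise and are $\|\nu\|_1$-Lipschitz. We also use the AM--GM inequality in the form
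\begin{equation}\label{eq:amgm}
\tfrac32x^{1/3}\le sx+(2s)^{-1/2}\qquad(x\ge0,\ s>0),
\end{equation}
with equality at $s=\frac12x^{-2/3}$.

Theorem~\ref{thm:lower} is the case $z=1$ of the next lemma.

\begin{lemma}\label{lem:weighted}
For every $z>0$,
\[
\log\E\big[z^{m(\theta)}\ind_{\mathcal B}\big]\le\mu(z-1)-\inf_{\substack{\|f-g\|\le\e\\V(f)<\infty}}\left[\beta V(f)-\tfrac32(z^2\mu^2\beta)^{1/3}\A(f)\right].
\]
\end{lemma}

\begin{proof}
Put $\Lambda(x)=(1-x^2)^{-1/2}-1$, a convex function on $(-1,1)$. For continuous $\varphi$ with $\|\varphi\|_\infty<1$, independence and Fact~\ref{fact:density} give
\begin{equation}\label{eq:mgf}
\E\big[z^{m(\theta)}e^{\beta\int\varphi\,d\xi}\big]
=\Big(1+\frac{z-1+z\int_0^1\Lambda(\varphi)}{M}\Big)^k
\le e^{\mu(z-1)+z\mu\int_0^1\Lambda(\varphi)}.
\end{equation}
Define
\[
G(\varphi,\nu)=\beta\int\varphi\,d\nu-z\mu\int_0^1\Lambda(\varphi),\qquad
D_R=\Big\{\nu:\|\nu\|_1\le R,\ \min_{b'\in\mathbb R}\|b'+T\nu-g\|\le\e\Big\}.
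\]
The set $D_R$ is convex and weak* compact, and it is nonempty for large $R$. By \eqref{eq:mgf} and Markov's inequality,
\[
\log\E\big[z^{m(\theta)}\ind\{\xi\in D_R\}\big]\le\mu(z-1)-\sup_\varphi\min_{\nu\in D_R}G(\varphi,\nu).
\]
The function $G$ is concave and continuous in $\varphi$, and affine and continuous in $\nu$ on a compact convex set. So the supremum and the minimum can be exchanged \citep{Sion}.

Fix $\nu\in D_R$, and let $\rho$ be the density of its absolutely continuous part. The supremum of $G(\cdot,\nu)$ does not change if we admit Borel functions with $\sup|\varphi|<1$. Indeed, they are limits in $L^1(|\nu|+dt)$ of continuous functions with the same bound. For $0<s\le1$,
\begin{equation}\label{eq:Lambda}
\Lambda(1-s)=(2s)^{-1/2}(1-s/2)^{-1/2}-1\le(2s)^{-1/2}(1+s/2)-1\le(2s)^{-1/2}.
\end{equation}
Let $0<\eta<1$ and $s_0=\frac12\big(z\mu/(\beta|\rho|)\big)^{2/3}$. Put $s=\eta$ on a null set carrying the singular part of $\nu$, and $s=\min(1,s_0+\eta)$ elsewhere. Off the null set,
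\[
\beta s|\rho|+z\mu\Lambda(1-s)\le\eta\beta|\rho|+\tfrac32(z^2\mu^2\beta|\rho|)^{1/3}.
\]
Here we use $\Lambda(0)=0$ where $s=1$, and \eqref{eq:Lambda} with $s\ge s_0$ elsewhere. The choice $\varphi=(1-s)\sign(\nu)$ and $\eta\to0$ therefore give
\[
\sup_\varphi G(\varphi,\nu)\ge\beta\|\nu\|_1-\tfrac32(z^2\mu^2\beta)^{1/3}\int|\rho|^{1/3}.
\]
Some $f=b'+T\nu$ lies in the ball, and it has $V(f)\le\|\nu\|_1$ and $f''=\rho$. So the right side is at least the infimum in the lemma. Finally let $R\to\infty$, noting that $\mathcal B\subseteq\bigcup_R\{\xi\in D_R\}$.
\end{proof}

We record a consequence for the standard scaling. Suppose that $V_\e$ stays between two positive constants and that $k^{1/3}\le m_0=o(k)$. Take $z=(m_0^3/k)^{1/2}\in[1,m_0]$. The infimum in Lemma~\ref{lem:weighted} is at least that of $kV-\frac32m_0V^{1/3}$ over $V\ge V_\e$, which for large $k$ is attained at $V_\e$. Hence
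\begin{equation}\label{eq:many}
\log\prob\big(\mathcal B,\ m(\theta)\ge m_0\big)\le-kV_\e-\frac{m_0}2\log\frac{m_0^3}k+O(m_0).
\end{equation}

\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Functions of finite variation are dense in $L^2$, so the interior of the ball contains one. Along a minimizing sequence $\|\nu_f\|_1$ and $f(0)$ are bounded, and weak* compactness gives a minimizer $g_\e$. It is not constant, so $V_\e>0$.

A convex program with a strictly feasible point has a Lagrange multiplier \citep[Section~8.3]{Luenberger}. That is, for some $\lambda\ge0$ the function $g_\e$ minimizes $V(f)+\frac\lambda2\|f-g\|^2$, and $\lambda(\|r\|^2-\e^2)=0$. Since $V_\e>0$, we have $\lambda>0$ and $\|r\|=\e$. First-order optimality reads $V(f)-V_\e\ge\lambda\langle r,f-g_\e\rangle$. Taking $f=0$ and $f=2g_\e$ gives $\lambda\langle r,g_\e\rangle=V_\e$, and then $\lambda\langle r,f\rangle\le V(f)$ for all $f$. Applied to $\pm1$ and $\pm[\cdot-t]_+$, this gives $\int r=0$ and $|\phi|\le1$. As $\int\phi\,d\nu_{g_\e}=V_\e$ and $\phi$ is continuous, $\phi=\pm1$ on $\supp\nu_{g_\e}^\pm$.

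Conversely, suppose a function $g_\e$ satisfies the conditions. Then $\int\phi\,d\nu-V(g_\e)=\lambda\langle r,f-g_\e\rangle$, and expanding $\|f-g\|^2$ gives \eqref{eq:identity}. On the ball this implies
\begin{equation}\label{eq:growth}
V(f)\ge\int\phi\,d\nu_f\ge V(g_\e)+\tfrac\lambda2\|f-g_\e\|^2 ,
\end{equation}
so $g_\e$ is the unique minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Write $\nu=\nu_f$ and $\rho=f''$. A random cloud of nodes will supply the entropy, and $O(J)$ further nodes will complete it to a rearrangement.

\textbf{The grid.} Let $\omega$ be $\nu^+$ or $\nu^-$, and ignore it if it is zero. Fix a largest atom of $|\nu|$, if there is one. Let $\omega'$ be $\omega$ with this atom removed if it belongs to $\omega$, and $\omega'=\omega$ otherwise. The grid of $\omega$ consists of
\begin{itemize}
\item the position of the removed atom,
\item the least and greatest points of each nonempty set $\supp\omega\cap[\frac{j-1}J,\frac jJ]$, $1\le j\le J$,
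\item the quantiles $\min\{t:\omega'([0,t])\ge\frac jJ\|\omega'\|_1\}$, $1\le j<J$, if $\omega'\ne0$.
\end{itemize}
It has at most $3J$ points, all in $\supp\omega$. Call the open intervals between consecutive grid points \emph{gaps}. Every gap has $\omega$-mass at most $\|\omega'\|_1/J$, and a gap of positive mass has length at most $1/J$. For a grid point $s$, let $H_s$ be the piecewise linear function on the convex hull of the grid that is $1$ at $s$ and $0$ at the other grid points. These functions sum to $1$.

Say that a signed measure $\zeta$, with $\zeta^\pm$ carried by $\supp\nu^\pm$, \emph{fits} if for both signs
\begin{equation}\label{eq:fit}
\int H_s\,d\zeta^\pm\le\int H_s\,d\nu^\pm,\qquad \zeta^\pm(I)\le\nu^\pm(I)
\end{equation}
for all grid points $s$ and gaps $I$ of $\nu^\pm$. These are at most $12J$ inequalities. If $\zeta$ fits, put
\[
a_s^\pm=\int H_s\,d(\nu^\pm-\zeta^\pm)\ge0,\qquad \omega_\pm=\zeta^\pm+\sum_sa_s^\pm\delta_s .
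\]
The measures $\omega_\pm$ and $\nu^\pm$ give the same integral to each $H_s$. In particular they have the same mass, so $\omega_\pm$ define a rearrangement $\tilde f$. The function $t\mapsto[x-t]_+$ differs from its interpolant on the grid only on the gap $I$ containing $x$, and there by at most $|I|$. Hence
\[
|T\omega_\pm(x)-T\nu^\pm(x)|\le|I|\,\big(\zeta^\pm(I)+\nu^\pm(I)\big)\le2|I|\,\nu^\pm(I),
\]
and the left side is zero if $x$ is in no gap. Adding the two signs gives $\|\tilde f-f\|_\infty\le2W(f)/J^2$.

\textbf{Completing the cloud.} Reserve one node for each grid point of each sign, in total $k_1\le6J\le k/2$ nodes. Let $\zeta=\sum v_i\delta_{t_i}$, summed over the active nodes that are not reserved. Suppose $\zeta$ fits. Require the node reserved for $(s,\pm)$ to have its knot in a fixed subinterval of $[0,1]$ of length $k^{-7}$ containing $s$, and to have $\pm v\in[a_s^\pm,a_s^\pm+k^{-7}]$. By \eqref{eq:density} this has probability at least $k^{-16}e^{-ka_s^\pm}$. Require also $|b-f(0)|\le k^{-7}$. Then $\|f_\theta-\tilde f\|_\infty\le k^{-5}$ for large $k$. The numbers $a_s^\pm$ sum to $V(f)-\|\zeta\|_1$. So the probability in the lemma is at least
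\[
k^{-CJ}e^{-kV(f)}Z,\qquad Z=\E\big[e^{k\|\zeta\|_1}\ind\{\zeta\text{ fits}\}\big].
\]
It remains to show that $\log Z\ge(1-\delta)\frac32k^{1/3}\A(f)-CJ$.

\textbf{The cloud.} Let $\gamma(y)=e^{-y/2}/\sqrt{2\pi y}$, a probability density on $(0,\infty)$ with mean $1$. Choose $R=R(\delta)$ so large that
\[
\gamma_0=\int_{1/R}^R\gamma(y)\,dy\quad\text{and}\quad\gamma_1=\int_{1/R}^Ry\gamma(y)\,dy
\]
are at least $1-\delta/4$, and that the factor $1+o(1)$ in \eqref{eq:density} is at least $e^{-\delta/4}$ when $k|v|\ge R$. Note that $\gamma_1<1$. Put
\[
S=\{t:k|\rho(t)|\ge R^3\},\qquad n=\int_S(k|\rho|)^{1/3},\qquad u(t)=k^{-1/3}|\rho(t)|^{2/3}.
\]
Then $k^{1/3}\A(f)-R\le n\le(kV_0)^{1/3}$.

Let $\mathbb Q$ be the law of a Poisson process on $S\times[1/R,R]$ with intensity $q(t,y)=(k|\rho(t)|)^{1/3}\gamma(y)$. Identify a point $(t,y)$ with a node that has knot $t$ and $v=\sign(\rho(t))\,u(t)\,y$. Under $\mathbb Q$ the mean of $\zeta^\pm$ is at most $\gamma_1\nu^\pm$. By Markov's inequality, each condition in \eqref{eq:fit} holds with probability at least $1-\gamma_1$. Each of them is preserved when points are deleted. Such events are positively correlated under a Poisson law, by the Harris--FKG inequality \citep[Theorem~20.4]{LP}. Therefore
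\[
\mathbb Q(\zeta\text{ fits})\ge(1-\gamma_1)^{12J}.
\]
Call a configuration with $j$ points \emph{typical} if $j\le2n$ and $\sum_iy_i\ge(1-\delta/2)n$. The two means are $\gamma_0n$ and $\gamma_1n$, and the marks are bounded. So by Chernoff's bound a configuration fails to be typical with $\mathbb Q$-probability at most $2e^{-cn}$, where $c=c(\delta)$.

Suppose first that $2e^{-cn}>\frac12(1-\gamma_1)^{12J}$. Then $n\le CJ$. The empty cloud fits and has prior probability at least $(1-1/k)^k\ge\frac14$, so $Z\ge\frac14$, which suffices.

Otherwise the configuration is typical and fits with $\mathbb Q$-probability at least $e^{-CJ}$, and we change measure. On $S\times[1/R,R]$ we have $k|v|=(k|\rho|)^{2/3}y\ge R$. So the prior density of one node in the coordinates $(t,y)$ is
\[
k^{-1}p(v)\,u(t)\ge k^{-1}e^{-\delta/4}\,q(t,y)\,e^{y/2-k|v|}.
\]
Under $\mathbb Q$ an unordered configuration has density $e^{-\gamma_0n}\prod_iq(t_i,y_i)$. At a configuration with $j$ points, the ratio of the prior density to this density is thus at least
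\[
\frac{(k-k_1)!}{(k-k_1-j)!\,k^j}\Big(1-\frac1k\Big)^k\exp\Big(\gamma_0n-\frac{\delta j}4+\frac12\sum_iy_i-k\|\zeta\|_1\Big).
\]
For a typical configuration $j=O(k^{1/3})$, so the prefactor is at least $\frac14(1-\frac{k_1+j}k)^j\ge e^{-CJ}$. The exponent is at least $(\frac32-\delta)n-k\|\zeta\|_1$. Hence $\log Z\ge(\frac32-\delta)n-CJ$, as required.
\end{proof}

In the applications of Lemma~\ref{lem:mass} below, $\e$ is bounded. So for large $k$ the event in that lemma implies $\mathcal B$ as soon as $\|\tilde f-g\|^2\le\e^2-k^{-4}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} Apply Lemma~\ref{lem:mass} to $f=(1+k^{-3/4})g_\e$ with $J=\lceil k^{1/4}\rceil$. Then $\|\tilde f-g_\e\|=O(k^{-1/2})$, and \eqref{eq:pythagoras} gives
\[
\|\tilde f-g\|^2=\e^2+O(k^{-1})-\tfrac2\lambda k^{-3/4}V_\e\le\e^2-k^{-4}.
\]
So $\chi^\#(g,\e^2)\le kV_\e-(1-\delta)\frac32k^{1/3}\A(g_\e)+O(k^{1/4}\log k)$ for every $\delta\in(0,1)$.

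\textbf{Lower bound.} Fix $z>0$, and let $f_k$ attain the infimum in Lemma~\ref{lem:weighted} to within $1$. The infimum is at most $kV_\e$, and $\A\le V^{1/3}$, so $V(f_k)\to V_\e$. By \eqref{eq:growth}, $f_k\to g_\e$ in $L^2$. Every weak* limit point of $\nu_{f_k}$ represents $g_\e$ and has mass at most $V_\e$, so it is $\nu_{g_\e}$. Every limit point of $|\nu_{f_k}|$ dominates $|\nu_{g_\e}|$ and has the same mass. Thus $|\nu_{f_k}|\to|\nu_{g_\e}|$. By \eqref{eq:amgm}, for every continuous $s>0$,
\[
\limsup_k\tfrac32\A(f_k)\le\int s\,d|\nu_{g_\e}|+\int_0^1(2s)^{-1/2}.
\]
By approximation this extends to Borel $s$ bounded away from $0$ and $\infty$. Take $s=\eta$ on a null set carrying the singular part, and $s=\min(1/\eta,\frac12|g_\e''|^{-2/3}+\eta)$ elsewhere. The right side is then at most $\frac32\A(g_\e)+\eta V_\e+\sqrt\eta$. Hence $\limsup_k\A(f_k)\le\A(g_\e)$, and Lemma~\ref{lem:weighted} gives
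\[
\log\E\big[z^{m(\theta)}\ind_{\mathcal B}\big]\le-kV_\e+\tfrac32z^{2/3}k^{1/3}\A(g_\e)+o(k^{1/3}).
\]
With $z=1$ this completes the proof of \eqref{eq:main}.

\textbf{Number of active nodes.} Put $z=e^\tau$ and divide by $\prob(\mathcal B)$. For every real $\tau$,
\[
\limsup_k k^{-1/3}\log\E\big[e^{\tau m(\theta)}\mid\mathcal B\big]\le\tfrac32(e^{2\tau/3}-1)\A(g_\e).
\]
The right side is $\tau\A(g_\e)+O(\tau^2)$ as $\tau\to0$. Markov's inequality with small $\tau$ of either sign proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
Write $g=g_1$. By symmetry assume $a>0$. Put $a'=a(1-\kappa)^2$ and define $t'\in(0,t)$ by $1-t'=(1-t)/(1-\kappa)$. Let $r=a[x-t]_+-a'[x-t']_+$. Then $\int r=0$. The function $r$ vanishes on $[0,t']$ and interpolates linearly to the values $-a\kappa(1-\kappa)(1-t)$ at $t$ and $a\kappa(1-t)$ at $1$. Integrating its square gives $\|r\|^2=a^2\kappa^2(1-t)^3/3=\e^2$. Also $\int_0^xr<0$ for $t'<x<1$. So for a suitable $\lambda>0$, the function $\phi$ equals $1$ on $[0,t']$ and then decreases strictly to $0$. By Lemma~\ref{lem:dual}, $g_\e=b_0+a'[x-t']_+$ and $V_\e=a'$.

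\textbf{Upper bound.} Let $w=w_0k^{-2/5}$ and $\bar\e^{\,2}=\e^2-10w^2$. Let $\bar t$ be the knot of $g_{\bar\e}$, so $\bar t\to t'$. Obtain $f$ from $g_{\bar\e}$ by removing mass $w$ from the atom and spreading it uniformly on $[0,\bar t\,]$. Then
\[
V(f)=V_{\bar\e}\le V_\e+Cw^2,\quad W(f)=w,\quad \A(f)=w^{1/3}\bar t^{\,2/3},\quad\|f-g_{\bar\e}\|_\infty\le w.
\]
Apply Lemma~\ref{lem:mass} with $J=1$ and $\delta=\frac12$. Equation \eqref{eq:pythagoras} at radius $\bar\e$ gives $\|\tilde f-g\|^2\le\bar\e^{\,2}+9w^2=\e^2-w^2$. Hence
\[
\chi^\#(g,\e^2)\le kV_\e+\big(Cw_0^2-cw_0^{1/3}\big)k^{1/5}+C\log k ,
\]
where $c,C$ do not depend on $w_0$. Choose $w_0$ small.

\textbf{Lower bound.} Let $\psi(x)=|x^2-t'^2|^{7/4}(1-x^2)^2$. Then $\psi'$ is absolutely continuous, $\psi''\in L^2$, and $\psi'(0)=\psi(1)=\psi'(1)=\psi(t')=0$. Integration by parts gives $\int\psi\,d\nu_f=\langle\psi'',f-g_\e\rangle$. Put $\eta=k^{-2/5}$. For $f$ in the ball, \eqref{eq:growth} gives
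\[
\int(\phi-\eta\psi)\,d\nu_f\ge V_\e+\tfrac\lambda2\|f-g_\e\|^2-\eta\|\psi''\|\,\|f-g_\e\|\ge V_\e-C\eta^2 .
\]
Let $s=1-|\phi-\eta\psi|$. Both $\phi$ and $\psi$ take values in $[0,1]$, and $\phi$ is bounded away from $1$ near $x=1$. Thus $s(x)\ge c\eta|x-t'|^{7/4}$ and $\int(2s)^{-1/2}\le C\eta^{-1/2}$. By \eqref{eq:amgm},
\[
kV(f)-\tfrac32k^{1/3}\A(f)\ge k\int(1-s)\,d|\nu_f|-\int_0^1(2s)^{-1/2}\ge kV_\e-Ck\eta^2-C\eta^{-1/2}.
\]
The right side is $kV_\e-O(k^{1/5})$. Now apply Theorem~\ref{thm:lower}.
\end{proof}

The last two proofs use a standard estimate.

\begin{lemma}\label{lem:pieces}
Let $g\in C^2[0,1]$. Let $I_1,\dots,I_j$ be disjoint intervals with $|g''|\ge q_i$ on $I_i$, and let $f$ be affine on each $I_i$. Then
\[
\sum_i\int_{I_i}(f-g)^2\ge\frac1{720\,j^4}\Big(\sum_iq_i^{2/5}|I_i|\Big)^5 .
\]
\end{lemma}

\begin{proof}
Translate $I_i$ to $[0,l]$ and put $w=x^2(l-x)^2$. If $q_i>0$ then $g''$ has constant sign on $I_i$, so $|\int(g-f)w''|=|\int g''w|\ge q_il^5/30$. Since $\int(w'')^2=4l^5/5$, Cauchy--Schwarz gives $\int_{I_i}(f-g)^2\ge q_i^2l^5/720$. Sum over $i$ and use the convexity of $x^5$.
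\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $B=\int|g''|^{2/5}>0$. Note that $m_\e\to\infty$ and $m_\e=o(k)$.

\textbf{Lower bound.} Fix $\delta\in(0,1)$. Refine the affine pieces of $f_\theta$ by a fixed partition whose lower Riemann sum for $|g''|^{2/5}$ is close enough to $B$. Lemma~\ref{lem:pieces} then shows that, for large $k$, the event $\mathcal B$ forces $m(\theta)\ge m_0:=(1-\delta)m_\e$. By weak* compactness $V$ is lower semicontinuous on $L^2$, so $V_\e\to V(g)$. If $m_0\ge k^{1/3}$, then \eqref{eq:many} gives
\[
\chi^\#(g,\e^2)\ge kV_\e+m_0\log k-\tfrac32m_0\log(k/m_0)-O(m_0)=kV(g)+m_0\log k-o(k).
\]
If $m_0<k^{1/3}$, the same conclusion follows from \eqref{eq:simple}.

\textbf{Upper bound.} Fix $\delta>0$. Put $q=|g''|^{2/5}+\delta$ and $m=\lceil720^{-1/4}(B+2\delta)^{5/4}\e^{-1/2}\rceil$. Choose $0=s_0<\dots<s_m=1$ that divide $\int q=B+\delta$ into equal parts. Uniformly in $j$,
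\[
s_{j+1}-s_j=(1+o(1))\,l_j,\qquad l_j=\frac{B+\delta}{m\,q(s_j)} .
\]
Fix a small $\eta>0$. Consider all knots and values with
\[
0\le t_0\le k^{-3},\qquad |t_j-s_j|\le\frac\eta m\ \ (0<j<m),\qquad t_m=1,
\]
\[
\Big|y_j-g(t_j)+\tfrac1{12}g''(s_j)l_j^2\Big|\le\frac\eta{m^2}\ \ (0\le j\le m).
\]
Let $f$ be constant on $[0,t_0]$ and interpolate the points $(t_j,y_j)$ linearly. Below, $k$ is large and the constants in $O(\eta)$ depend only on $g$ and $\delta$. By Taylor's theorem, for $x=t_j+u\in[t_j,t_{j+1}]$,
\[
g(x)-f(x)=g''(s_j)\Big(\frac{u(u-l_j)}2+\frac{l_j^2}{12}\Big)+O(\eta)\,m^{-2}.
\]
The square of the bracket has integral $l_j^5/720$ over $[0,l_j]$, and $(g'')^2\le q^5$. The interval $[0,t_0]$ contributes $o(m^{-4})$. Hence
\[
\|f-g\|^2\le\Big(\frac{(B+\delta)^5}{720}+O(\eta)\Big)m^{-4}\le\e^2
\]
if $\eta$ is small enough. Since $g''/q^2$ is uniformly continuous, each slope of $f$ on $[t_0,1]$ is within $O(\eta)/m$ of the slope of the corresponding chord of $g$. So $V(f)\le V(g)+O(\eta)$. Moreover, the change of slope $v_j$ at $t_j$ is $O(1/m)$ for $0<j<m$, and $v_0=O(1)$.

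It remains to measure this family. The prior density of having exactly $m$ active nodes, with ordered knots $t_0,\dots,t_{m-1}$ and changes of slope $v_0,\dots,v_{m-1}$, is
\[
\frac{k!}{(k-m)!\,k^m}\Big(1-\frac1k\Big)^{k-m}\prod_{j<m}p(v_j)\ge e^{-O(m)}\,m^{m-1}e^{-kV(f)} .
\]
Here we used \eqref{eq:density} and $\sqrt{km}\ge m$. The density of $b=y_0$ is bounded below. For fixed knots, the map $(y_0,\dots,y_m)\mapsto(b,v_0,\dots,v_{m-1})$ is linear and triangular, with determinant $\prod_j(t_{j+1}-t_j)^{-1}\ge m^m$. The knots and values range over a set of volume $k^{-3}(2\eta/m)^{m-1}(2\eta/m^2)^{m+1}$. Multiplying these factors and using $m=o(k)$, we get
\[
\chi^\#(g,\e^2)\le k\big(V(g)+O(\eta)\big)+m\log m+o(k).
\]
Bound $\log m$ by $\log k$, and let $\eta\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
We use Example~\ref{ex:parabola}, where now $h\to0$ and $\lambda=\Theta(k^{8\alpha/5})$. By Lemma~\ref{lem:pieces}, the event $\mathcal B$ forces
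\begin{equation}\label{eq:forced}
m(\theta)+1\ge720^{-1/4}\e^{-1/2}.
\end{equation}
This is impossible for $\alpha>2$ and large $k$. Assume $\alpha<2$ and put
\[
J_1=(k\lambda/\log k)^{1/5}=\Theta\big(k^{(5+8\alpha)/25}\log^{-1/5}k\big),\qquad J_2=\e^{-1/2}=k^{\alpha/2}.
\]
The exponent of $J_1$ exceeds $\frac13$ exactly when $\alpha>\frac5{12}$, and it exceeds that of $J_2$ exactly when $\alpha<\frac{10}9$.

\textbf{Upper bounds.} Let $J=\lceil2\max(J_1,J_2)\rceil=o(k)$ and $\bar\e^{\,2}=\e^2-5J^{-4}\ge\e^2/2$. Apply Lemma~\ref{lem:mass} to $g_{\bar\e}$. Equation \eqref{eq:pythagoras} at radius $\bar\e$ gives $\|\tilde f-g\|^2\le\bar\e^{\,2}+4J^{-4}\le\e^2-k^{-4}$. The formula $V_\e=1-\frac23(270\e^2)^{1/5}$ gives $k(V_{\bar\e}-V_\e)\le Ck\lambda J^{-4}\le CJ\log k$. Therefore
\[
\chi^\#(g,\e^2)-kV_\e\le-(1-\delta)\tfrac32(1-h)k^{1/3}+CJ\log k .
\]
This yields the upper bound in all three ranges.

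\textbf{Lower bounds.} For $\alpha<\frac5{12}$ use \eqref{eq:simple}. For $\alpha>\frac{10}9$ use \eqref{eq:forced} and \eqref{eq:many} with $m_0=J_2/6$.

In the middle range, \eqref{eq:many} bounds $\prob(\mathcal B,\ m(\theta)\ge J_1)$ by $\exp(-kV_\e-cJ_1\log k)$. Suppose instead that $\mathcal B$ holds and $m(\theta)<J_1$. On $[0,\frac12]$ we have $g_\e=g$, so Lemma~\ref{lem:pieces} gives $\|f_\theta-g_\e\|^2\ge cJ_1^{-4}$. By \eqref{eq:identity},
\[
\int\phi\,d\xi\ge V_\e+c\lambda J_1^{-4}=V_\e+\frac{cJ_1\log k}k .
\]
Apply \eqref{eq:mgf} with $z=1$ and $\varphi=(1-k^{-2/3})\phi$. By \eqref{eq:Lambda} and Markov's inequality, this event has probability at most $\exp(-kV_\e-cJ_1\log k+O(k^{1/3}))$. Since $J_1\gg k^{1/3}$, adding the two probabilities finishes the proof.
\end{proof}

\end{document}
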